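# On delayed self-adaptive step sizes for affine split generalized equilibrium problems: exact relaxation range and sharp source condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity method of Godwin, Mewomo, and Alakoya for split generalized equilibrium problems admits every relaxation parameter $\theta\in(0,2)$. We determine how much of this range survives when the self-adaptive step size is computed $d\ge1$ iterations late and the problem is a consistent linear equation $Ax=b$ in Hilbert spaces. Without viscosity and regularizing terms, the delayed method converges on all such problems if and only if $1<\theta<2$. For $0<\theta\le1$, it converges if the initial error lies in the range of $(A^*A)^d$. We construct initial errors that lie in the range of every smaller power and produce unbounded iterates. A regularizing term that is bounded and bounded away from zero restores the whole range $(0,2)$, also with a viscosity mapping of bounded range. A merely positive one does not.

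**Keywords:** split generalized equilibrium problem, self-adaptive step size, gradient method with retards, source condition, strong convergence

**MSC 2020:** 47H09, 47J25, 65J10, 65K05

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces and let $A_i:H\to H_i$ be bounded linear operators. Put $H_0=H$ and $A_0=I$. For bifunctions $F_i,\phi_i$ on a closed convex set $C_i\subset H_i$, let $\mathrm{GEP}(F_i,\phi_i)$ be the set of $u\in C_i$ with $F_i(u,y)+\phi_i(u,y)\ge0$ for all $y\in C_i$. The split generalized equilibrium problem with multiple output sets (SGEPMOS) asks for $x^*\in H$ such that
$$A_ix^*\in \mathrm{GEP}(F_i,\phi_i),\qquad i=0,\dots,N.\tag{1}$$

In 2023, Godwin et al. [1] gave a strongly convergent method for finding a solution of (1) that is also a common fixed point of multivalued demicontractive mappings $S_j$. When $S_jx=\{x\}$, their method reads
$$x_{n+1}=\alpha_ng(x_n)+\delta_nx_n+\mu_n\sum_{i=0}^N\beta_{i,n}(x_n-\tau_{i,n}A_i^*r_{i,n}),\tag{2}$$
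$$\tau_{i,n}=\theta_{i,n}\frac{\|r_{i,n}\|^2}{\|A_i^*r_{i,n}\|^2+\varphi_{i,n}},\qquad r_{i,n}=(I-T_i)A_ix_n.\tag{3}$$
Here $T_i$ is the resolvent of $(F_i,\phi_i)$ and $g$ is a contraction. The $\theta_{i,n}$ lie in a compact subset of $(0,2)$, and the regularizing terms $\varphi_{i,n}$ are positive and bounded. Step sizes of this kind go back to López et al. [2] and Reich and Tuyen [3].

The proof in [1] uses the step size computed from $x_n$. The listing of the algorithm, however, places the update (3) after the computation of $x_{n+1}$, so a program following that order would use the step size of the preceding pass. Such a delay is also convenient, because the norms in (3) can then be evaluated while the iteration proceeds. This raises the question of how far the convergence theorem of [1] extends to delayed step sizes.

For linear problems, delay leads to the methods of Barzilai and Borwein [4] and to the gradient methods with retards of Friedlander et al. [5]. Their convergence on strictly convex quadratics in finite dimension is classical [5–7]. Xu [8] recently studied a delayed residual step for linear systems. For a delay of one, Azmi and Kunisch [9] proved linear convergence in Hilbert spaces, and Yang and Yuan [10] found the sharp asymptotic rate. Both works assume a uniformly positive operator, which makes the step sizes bounded. No such assumption is made in [1].

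In this article, we answer the question for consistent equations $Ax=b$, with an arbitrary bounded operator $A$ and an arbitrary fixed delay $d\ge1$. Our results are as follows.

1. Without viscosity and regularizing terms, the delayed method converges on all these problems exactly when $1<\theta<2$ (Corollary 5.4). Thus over-relaxation is safe, whereas no amount of under-relaxation is.
2. For the same method with $0<\theta\le1$, an initial error in $\operatorname{ran}(A^*A)^d$ guarantees convergence, and the exponent $d$ cannot be lowered (Theorems 4.5 and 5.3).
3. If the regularizing terms are bounded and bounded away from zero, every $\theta\in(0,2)$ is admissible, also with a viscosity mapping of bounded range (Theorem 4.6). Under the parameter conditions of [1] alone, the delayed form of (2) can be unbounded (Corollary 6.1).

Section 2 collects auxiliary facts, and Section 3 states the algorithm. Convergence is treated in Section 4 and divergence in Section 5. Section 6 gives applications, and Section 7 concludes.

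## 2 Preliminaries

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. We put $x^\pm=\max\{\pm x,0\}$. For a nonzero finite measure $\nu$ on $(0,\infty)$ with bounded support, $|\nu|$ is its mass and $\mathrm m(\nu)=|\nu|^{-1}\int\lambda\,d\nu$ is its mean.

**Lemma 2.1.** [11] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Then $a_n\to0$.*

The next lemma is a form of Chebyshev's association inequality.

**Lemma 2.2.** *Let $\tau>0$ and $\tau\,\mathrm m(\nu)\le1$. If $W\ge0$ is nonincreasing and integrable, then $\int(\tau\lambda-1)W\,d\nu\le0$.*

**Proof.** Integrate $(\tau\lambda-1)W(\lambda)\le(\tau\lambda-1)W(1/\tau)$. □

For the borderline case $\theta=1$, we need the recurrence
$$\ell_{k+1}=\ell_k-2\ell_{k-d}.\tag{4}$$
For $d=1$, it is familiar from the planar Barzilai–Borwein method [4,12]. Let $(h_k)_{k\ge-d}$ be the solution with $h_{-d}=\dots=h_0=1$, and put
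$$S_n=\sum_{-d\le k<n-d}h_k^+,\qquad D_n=\sum_{k=n-d}^{n-1}h_k.$$

**Lemma 2.3.** *There are $R>1$ and $\omega\in(\frac{\pi}{2d+1},\frac{\pi}{d+1})$ such that every real solution of (4) has the form $\ell_k=R^k(c_0\sin(k\omega+\psi)+o(1))$ with $c_0\ge0$. Call the solution dominant if $c_0>0$. Then:*

*(i) $h$ is dominant, and so is every solution with initial values sufficiently close to those of $h$.*

*(ii) If $\ell$ is dominant, then for some $c>0$ and along a sequence $s\to\infty$,*
$$\ell_s,\dots,\ell_{s+d}\ge cR^s,\qquad \ell_{s-d}\le-cR^s,\qquad \ell_{s-d}^++\dots+\ell_{s-1}^+=o(R^s).$$

*(iii) There are $\delta_0>0$ and an infinite set $\mathcal N\subset\mathbb N$ with bounded gaps such that, for $n\in\mathcal N$, we have $h_{n-d},\dots,h_{n-1}\ge0\ge h_n$ and*
$$h_{n-d-1}\asymp h_n^-+h_{n-2d-1}^-\asymp D_n\asymp R^n,\qquad S_n\le(2d+1-\delta_0)D_n.$$

**Proof.** The roots of $p(z)=z^{d+1}-z^d+2$ satisfy $|z|^d|z-1|=2$. They lie in $|z|\ge1$, where $p'\neq0$, so they are simple. In this region, $|z|^d|z-1|$ increases strictly with $|z|$ and with $|\arg z|$. Hence the roots of largest modulus are those with the smallest $|\arg z|$.

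Parametrize the curve $|z|^d|z-1|=2$ by $\omega=\arg z\in[0,\pi)$. Roots occur when $f(\omega)=d\omega+\arg(z-1)$ is an odd multiple of $\pi$. We have $f(0)=0$, and $\omega<\arg(z-1)<(\pi+\omega)/2$ for $\omega>0$. So the first root $Re^{i\omega}$ has $\omega$ in the stated interval, and the asymptotic formula follows.

For $d=2$, this root is $1+i$. For $d=1$, it is $(1+i\sqrt7)/2$, and $\omega/\pi$ is irrational because $2\cos2\omega=-3/2$ is not an algebraic integer.

(i) Lagrange interpolation gives $h_{k-d}=\sum_{p(z)=0}\frac{p(1)}{(1-z)p'(z)}z^k$, and no coefficient vanishes. The coefficients depend continuously on the initial values.

(ii) If $\omega/\pi$ is irrational, let $s\omega+\psi\to\omega/2$ modulo $2\pi$. Otherwise $d\ge2$, and we let $s\omega+\psi$ be congruent to a fixed number in $(0,\omega]$. In both cases, the claim follows from $(d+1)\omega<\pi$.

(iii) Consider the large $n$ with $h_{n-1}>0\ge h_n$. They have bounded gaps, and there are $\psi_n\in[0,\omega]$ such that, for each fixed $k$,
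$$h_{n-k}=c_0R^{n-k}(\sin(k\omega-\psi_n)+o(1)).$$
For $d\ge2$, let $\mathcal N$ consist of all these $n$. For $d=1$, keep those with $\psi_n$ in a small fixed interval near $0$. The gaps remain bounded because the rotation is irrational.

Since $(d+1)\omega<\pi$, we have $h_{n-k}\asymp R^n$ for $2\le k\le d+1$. Since $\pi<(2d+1)\omega<2\pi$, we have $h^-_{n-2d-1}\asymp R^n$ when $\psi_n$ is small. When it is not small, $h_n^-\asymp R^n$. Moreover,
$$S_n\le\frac{(c_0+o(1))R^{n-d}}{R-1},\qquad D_n\ge c_0R^{n-d}(\Sigma_n+o(1)),\qquad \Sigma_n=\sum_{k=1}^d\sin(k\omega-\psi_n).$$
It remains to show that $\inf_n(2d+1)(R-1)\Sigma_n>1$.

For $d=1$, this follows from $3(\sqrt2-1)\sqrt{7/8}>1$. For $d\ge2$, concavity in $\psi_n$ gives
$$\Sigma_n\ge\sum_{k=1}^{d-1}\sin k\omega=\frac{\sin((d-1)\omega/2)\,\sin(d\omega/2)}{\sin(\omega/2)}.$$
For $d=2$, use $5(\sqrt2-1)/\sqrt2>1$. For $d\ge3$, the last display gives $\Sigma_n\ge2\cos\frac\pi8\sin\frac{3\pi}{14}>1$. Also $R-1>1/(2d+1)$, since otherwise $2\le R^d(R-1+\omega)\le\sqrt e\,(\frac17+\frac\pi4)<2$. □

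## 3 Main results

Let $A:H\to H_1$ be a nonzero bounded linear operator, let $b\in\operatorname{ran}A$, and put $\Gamma=\{x:Ax=b\}$. This is problem (1) with $N=1$, $C_0=H$, $C_1=\{b\}$, and zero bifunctions. Fix an integer $d\ge1$ and write $n'=\max\{n-d,0\}$.

**Algorithm 3.1.**

**Step 0:** Choose $x_0\in H$, $\theta>0$, and $\varphi_n\ge0$. Set $n=0$.

**Step 1:** Compute $r_n=Ax_n-b$ and
$$\tau_n=\theta\frac{\|r_{n'}\|^2}{\|A^*r_{n'}\|^2+\varphi_n}\qquad(\tau_n=0\text{ if }r_{n'}=0).$$

**Step 2:** Compute
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)(x_n-\tau_nA^*r_n).$$
Increase $n$ by one and return to Step 1.

We assume one of the following conditions, each of which also defines the target point $\hat x$.

(C1) $\alpha_n=0$ for all $n$, and $\hat x=P_\Gamma x_0$.

(C2) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $g$ is a $\rho$-contraction with bounded range, and $\hat x=P_\Gamma g(\hat x)$.

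The case $\alpha_n=\varphi_n=0$ for all $n$ is called the *plain iteration*.

**Remark 3.2.** Algorithm 3.1 is the delayed form of (2) with $\mu_n\beta_{1,n}\theta_{1,n}=(1-\alpha_n)\theta$. Only the step length is delayed; the direction is the current one.

Put $B=A^*A$ and $e_n=x_n-\hat x$, and let $E$ be the spectral measure of $B$. Following an idea of Akaike [13], also used in [9,10], we describe the iteration by the measures $\nu_n(\cdot)=\langle E(\cdot)Be_n,e_n\rangle$. They satisfy $|\nu_n|=\|r_n\|^2$ and $\int\lambda\,d\nu_n=\|A^*r_n\|^2$.

For the plain iteration, $e_n\perp\ker A$, so $\|e_n\|^2=\int\lambda^{-1}d\nu_n$. We may disregard the case where some $e_n$ vanishes, since the iteration then stays at $\hat x$. With $t_n=1/\tau_n$, we have
$$d\nu_{n+1}=(1-\lambda/t_n)^2d\nu_n,\qquad t_n=\mathrm m(\nu_{n'})/\theta.\tag{5}$$

## 4 Convergence analysis

Let $M=\|e_0\|$ under (C1), and $M=\max\{\|e_0\|,\sup_x\|g(x)-\hat x\|\}$ under (C2). We have
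$$e_{n+1}=(1-\alpha_n)(I-\tau_nB)e_n+\alpha_n(g(x_n)-\hat x).\tag{6}$$
By induction,
$$\|E[0,\beta]e_n\|\le M\quad\text{if }\beta\tau_j\le2\text{ for all }j<n.\tag{7}$$

Our first lemma adapts Raydan's induction along the spectrum [6].

**Lemma 4.1.** *Assume (C1) or (C2), $0<\theta<2$, and $K=\sup\varphi_n<\infty$. If $\{\tau_n\}$ is bounded, then $x_n\to\hat x$.*

**Proof.** Choose $\beta_0>0$ with $\beta_0\tau_n\le1$ for all $n$. For $0<a<\beta$, put $z_n=\nu_n((a,\beta])^{1/2}$. We claim that $z_n\to0$ in each of the following cases:

(a) $\beta=\beta_0$;

(b) $\theta\beta<2a$ and $\nu_n([0,a])\to0$.

By (6),
$$z_{n+1}\le\max_{a\le\lambda\le\beta}|1-\tau_n\lambda|\,z_n+o(1).$$
Fix $\varepsilon>0$. If $z_{n'}\le\varepsilon$, then $z_{n+1}\le C\varepsilon+o(1)$ with $C$ independent of $\varepsilon$. If $z_{n'}>\varepsilon$, then $\tau_n\ge\theta\varepsilon^2/(\|B\|\varepsilon^2+K)$. For these $n$, we also have $\tau_n\beta\le1$ in case (a), and $\tau_n\beta\le\theta\beta/a+o(1)$ in case (b). Hence, for some $\kappa<1$,
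$$z_{n+1}\le\max\{\kappa z_n,C\varepsilon\}+o(1).$$
This gives $\limsup z_n\le C\varepsilon$ and proves the claim.

By (7), $\nu_n([0,a])\le aM^2$ for $a<\beta_0$. Thus case (a) yields $\nu_n([0,\beta_0])\to0$. Finitely many applications of case (b) then give $\|r_n\|\to0$. Consequently, $E(\beta,\infty)e_n\to0$ for every $\beta>0$.

Under (C1), we have $\|E[0,\beta]e_n\|\le\|E[0,\beta]e_0\|$ for $\beta\le\beta_0$. The right-hand side tends to zero with $\beta$, so $e_n\to0$.

Under (C2), put $p_n=E[0,\beta_0]e_n$. Then $\{p_n\}$ is bounded, $e_n-p_n\to0$, and $Ap_n\to0$. Since $g(\hat x)-\hat x\in\overline{\operatorname{ran}A^*}$, we get $\langle g(\hat x)-\hat x,p_n\rangle\to0$. By (6),
$$\begin{aligned}\|p_{n+1}\|^2&\le(1-\alpha_n)\|p_n\|^2+\alpha_n\rho^2\|e_n\|^2+2\alpha_n\langle g(\hat x)-\hat x,p_{n+1}\rangle\\&=(1-(1-\rho^2)\alpha_n)\|p_n\|^2+o(\alpha_n).\end{aligned}$$
Lemma 2.1 completes the proof. □

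The next lemma shows that over-relaxation keeps a fixed share of the residual near the top of the spectrum.

**Lemma 4.2.** *If $1<\theta<2$, the step sizes of the plain iteration are bounded.*

**Proof.** Rescale so that $\max\operatorname{supp}\nu_0=1$. Then $\tau_n\ge\theta$. Fix $u\in(1/\theta,1)$, and put $c=(u-1/\theta)^2$ and $\Delta=(\theta-1)u/2$. The multiplier $(1-\tau_n\lambda)^2$ is at least $c\tau_n^2$ on $[u,1]$ and at most $\tau_n^2$ on $[0,1]$. Hence
$$Q_n(v)=\nu_n([v,1])/\nu_n([u,1]),\qquad 0\le v\le u,$$
is well defined and satisfies $Q_{n+1}(v)\le Q_n(v)/c$.

Suppose that $\sup_nQ_n(v)<\infty$, and let $\bar v=(v-\Delta)^+$.

If $t_n\le(u+\bar v)/2$, then $|\lambda-t_n|\le u-t_n$ on $[\bar v,u]$ and $|\lambda-t_n|\ge u-t_n$ on $[u,1]$. So $Q_{n+1}(\bar v)\le Q_n(\bar v)$.

Otherwise, $\mathrm m(\nu_{n'})>\theta(u+v-\Delta)/2\ge v+\Delta$, which forces $\nu_{n'}([v,1])\ge\Delta|\nu_{n'}|$. In this case,
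$$Q_{n+1}(\bar v)\le c^{-d-1}Q_{n'}(\bar v)\le c^{-d-1}\Delta^{-1}Q_{n'}(v).$$

Thus $\sup_nQ_n(\bar v)<\infty$. Starting from $Q_n(u)=1$, we reach $v=0$ in finitely many steps. Finally, $\mathrm m(\nu_n)\ge u/Q_n(0)$, which bounds the step sizes. □

**Lemma 4.3.** *Assume (C1) or (C2), $0<\theta<2$, and $\varphi_*=\inf\varphi_n>0$. Then $\tau_n^2\le4\theta M^2/((2-\theta)\varphi_*)$ for all $n$.*

**Proof.** It suffices to consider $n$ with $\tau_n=\max_{j\le n}\tau_j>0$. Put $\beta=2/\tau_n$. By (7), $\nu_{n'}([0,\beta])\le\beta M^2$. Since $\mathrm m(\nu_{n'})\le\theta/\tau_n$, Markov's inequality gives $\nu_{n'}((\beta,\infty))\le\frac\theta2|\nu_{n'}|$. Hence $|\nu_{n'}|\le4M^2/((2-\theta)\tau_n)$. Combine this with $\tau_n\le\theta|\nu_{n'}|/\varphi_*$. □

For $\theta\le1$, the plain step sizes may be unbounded. We use instead an energy that charges for the last $d$ steps.

**Lemma 4.4.** *Consider the plain iteration with $0<\theta\le1$. Let $\Psi\ge0$ be nonincreasing on $(0,\infty)$, with $V=\int\Psi\lambda^{-2d-1}d\nu_0<\infty$. Then*
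$$\sup_n\int\Psi\lambda^{-2d-1}d\nu_n\le V,\qquad\sum_{n=0}^\infty\tau_n^2\int\Psi\lambda^{1-2d}d\nu_n\le4^dV.$$

**Proof.** Put $z_j=\tau_j\lambda$ and $\chi_j=\max\{z_j^2,(1-z_j)^2\}\ge\frac14$. Define
$$d\tilde\nu_n=\Psi\lambda^{-2d-1}d\nu_n,\qquad d\pi_n=\Big(\prod_{j=n'}^{n-1}\chi_j\Big)d\tilde\nu_{n'}.$$
Then $\pi_n\ge\tilde\nu_n$ and $|\pi_0|=V$.

Each $\lambda^{-2}\chi_j$ is nonincreasing in $\lambda$, and the product has at most $d$ factors. So $W=\Psi\lambda^{-2d}\prod_{j=n'}^{n-1}\chi_j$ is nonincreasing. Lemma 2.2, applied to $\nu_{n'}$, gives $\int z_n(z_n-1)\,d\pi_n\le0$. Equivalently,
$$\int\big(\chi_n+\min\{z_n^2,(1-z_n)^2\}\big)d\pi_n\le|\pi_n|.$$
For $n<d$, we have $\chi_n\pi_n=\pi_{n+1}$. For $n\ge d$, the identity $\chi_j-(1-z_j)^2=(2z_j-1)^+$ gives
$$\chi_n\pi_n-\pi_{n+1}\ge4^{-d}(2z_{n-d}-1)^+\tilde\nu_{n-d}.$$
Hence $|\pi_n|$ is nonincreasing, which proves the first bound. The second follows by summing over $n$ and using $\min\{z^2,(1-z)^2\}+(2z-1)^+=z^2$. □

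We can now state the convergence theorems.

**Theorem 4.5.** *Let $\{x_n\}$ be generated by the plain iteration with delay $d\ge1$.*

*(i) If $1<\theta<2$, then $x_n\to P_\Gamma x_0$.*

*(ii) If $0<\theta\le1$ and $x_0-P_\Gamma x_0=(A^*A)^dv$ for some $v\in H$, then $x_n\to P_\Gamma x_0$. More precisely,*
$$\sup_n\|e_n\|\le\|A\|^{2d}\|v\|,\qquad\sum_n\|e_n\|^2\le4^d\theta^{-2}\|A\|^{4d}\|v\|^2.$$

**Proof.** Part (i) follows from Lemmas 4.1 and 4.2. For (ii), apply Lemma 4.4 with $\Psi=1$, and use $V\le\|v\|^2$, $\lambda\le\|A\|^2$, and $\tau_n\ge\theta/\|A\|^2$. □

**Theorem 4.6.** *Assume (C1) or (C2), $0<\theta<2$, and $0<\inf\varphi_n\le\sup\varphi_n<\infty$. Then Algorithm 3.1 converges strongly to $\hat x$ for every delay $d\ge1$.*

**Proof.** Combine Lemmas 4.1 and 4.3. □

## 5 Divergence analysis

Fix $d\ge1$ and $0<\theta\le1$. We construct $\nu_0$ by a gliding hump argument, adding small atoms that cause large peaks. The dynamics remain tractable because all but one or two of the earlier atoms are removed exactly.

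Let $\nu=\nu_0=\sum w_j\delta_{\lambda_j}$ have finitely many atoms in $(0,\infty)$, and let it evolve by (5). The atom $\lambda_j$ is *erased* at step $n$ if $t_n=\lambda_j$. An atom that is never erased *survives*. The *parameters* of $\nu$ are its masses if $\theta<1$, and its masses and positions if $\theta=1$. As long as the orbit does not vanish, each $t_n$ is a smooth function of the masses and positions.

If $\theta=1$ and $\nu_n=L_n\delta_\lambda+U_n\delta_\mu$ with $\lambda<\mu$, then
$$\frac{U_{n+d+1}}{U_{n+d}}=\Big(\frac{(\mu-\lambda)L_n}{\mu U_n+\lambda L_n}\Big)^2,\qquad\frac{L_{n+d+1}}{L_{n+d}}=\Big(\frac{(\mu-\lambda)U_n}{\mu U_n+\lambda L_n}\Big)^2.\tag{8}$$
So $\ell_n=\log(U_n/L_n)$ satisfies (4), and
$$U_{n+d+1}\asymp U_{n+d}\,e^{-2\ell_n^+},\qquad L_{n+d+1}\asymp L_{n+d}\,e^{-2\ell_n^-}.\tag{9}$$

**Definition 5.1.** The measure $\nu$ is *reduced* if the following hold.

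(a) If $\theta<1$, exactly one atom survives. If $\theta=1$, exactly two survive, and the logarithm of their mass ratio is eventually a dominant solution of (4).

(b) The other atoms $\lambda_j$ are erased at steps $n_j$ for which the functions $t_{n_j}-\lambda_j$ of the parameters have linearly independent differentials.

Let $\nu$ be reduced, and fix $T$ larger than all $n_j$. Suppose we add finitely many atoms of small mass, at positions in a compact subset of $[0,\infty)$. By the implicit function theorem, there is a smooth correction of the old parameters that preserves all the equations $t_{n_j}=\lambda_j$ and vanishes when the added masses vanish. **We always apply this correction.**

The correction is of the order of the added mass. So are its derivatives with respect to the new positions and the logarithms of the new masses. If further erasure equations have independent differentials after this substitution, then the whole system of equations has independent differentials.

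**Lemma 5.2.** *Let $\nu$ be reduced, $0<\beta<2d+1$, $\varepsilon_0>0$, and $p\ge1$. There is a reduced measure $\nu^*$ with $|\nu^*_n|>n^p$ for some $n>p$. It is obtained by changing the parameters of $\nu$ by less than $\varepsilon_0$ and adding at most three atoms $w_j\delta_{\lambda_j}$ with $\sum w_j\lambda_j^{-\beta}<\varepsilon_0$. The new atoms lie below $\varepsilon_0$ if $\theta<1$, and below $\max\operatorname{supp}\nu+\varepsilon_0$ if $\theta=1$.*

**Proof.** Choose $\delta\in(0,\delta_0)$ with $2d+1-\delta>(1+\delta)\beta$. In both cases below, a number $\eta$ tends to zero. We add an atom with position $\asymp\eta^{1+\delta}$ and mass $\eta^{2d+1-\delta+o(1)}$, and obtain a peak of mass $\eta^{-\delta+o(1)}$ at a time that tends to infinity but is $O(\log(1/\eta))$. Any other new atoms stay away from zero and have masses tending to zero. This gives the required estimates. Constants may depend on $\nu,\theta,d,\delta,\varepsilon_0$, but not on $\eta$.

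**Case 1: $\theta<1$.** Rescale so that the survivor is at $1$. Add an atom of mass $\varepsilon$ at $\lambda=\eta^{1+\delta}$. It survives, because $t_n\ge\lambda/\theta$. For $n\ge T$, write $\nu_n=W_n\delta_\lambda+U_n\delta_1$ and $y_n=W_n/U_n$. Then
$$\tau_{n+d}=\frac{\theta(1+y_n)}{1+\lambda y_n},\qquad y_{n+d+1}=y_{n+d}G(y_n),\qquad G(y)=\Big(\frac{1-\theta\lambda+(1-\theta)\lambda y}{1-\theta-(\theta-\lambda)y}\Big)^2.$$
The atom at $1$ is erased at step $n+d$ precisely when $y_n=y^*:=(1-\theta)/(\theta-\lambda)$. Uniformly for small $\lambda$, we have $G'>0$ on $[0,y^*)$, $G(0)\ge q_0>1$, and $\log G(y)=\log G(0)+O(y)$ on $[0,y^*/2]$.

We use the following shooting principle twice.

> (S) There is a constant $K_0$ with this property. Let $y_k,\dots,y_{k+d}\in(0,y^*/2]$ be smooth functions on an interval, with positive derivatives, such that $y_{k+d}$ increases by a factor of at least $K_0$. Then at some point of the interval, the first subsequent term that is at least $y^*$ equals $y^*$ and has positive derivative.

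To prove (S), let $J$ be the index of that first term. From index $k+d$ to $J$, each term is at least $q_0$ times the preceding one. So the terms before $J$ have bounded sum, and only $O(1)$ of them exceed $y^*/2$. It follows that
$$J=k+\frac{\log(1/y_{k+d})}{\log G(0)}+O(1).\tag{10}$$
For large $K_0$, the index $J$ is therefore not constant on the interval. It is locally constant wherever $y_J>y^*$, so $y_J=y^*$ somewhere. The derivative is positive by induction, since $G'>0$. This proves (S).

*A near miss.* Each of $y_T,\dots,y_{T+d}$ is $\varepsilon$ times a function of $(\varepsilon,\lambda)$ that is smooth and positive near $(0,0)$. By (S), there is $\varepsilon_1\asymp\eta^{2d+1-\delta}$ with $y_J=y^*$, and (10) gives $J\asymp\log(1/\eta)$.

For $\varepsilon\le\varepsilon_1$, the numbers $\partial\log y_j/\partial\log\varepsilon$ are at least $1/2$ and are nondecreasing in $j$ for $T+d\le j\le J$. We may thus use $\xi=y^*-y_J$ as the variable. Let $\xi\in[\sqrt\eta,K_0\sqrt\eta]$, so that $\varepsilon\sim\varepsilon_1$.

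For $T\le j<J$, we have $y_j\le y^*/q_0$ and hence $G(y_j)\asymp1$. Together with the monotonicity just noted, this gives $y_j\asymp1$ and $\partial\log y_j/\partial\xi=O(1)$ for $|j-J|\le d$. The terms $y_{J+1},\dots,y_{J+d}$ are at least $q_0y_J$, so they stay away from $y^*$. On the other hand, $G$ has a double pole at $y^*$. Hence
$$y_{J+d+j}\asymp\xi^{-2},\qquad\frac{\partial\log y_{J+d+j}}{\partial\log\xi}=-2+o(1),\qquad1\le j\le d+1.$$
At these values, $y\to\infty$ and $\lambda y\to0$. So $G(y)\asymp y^{-2}$ and $yG'(y)/G(y)\to-2$. Therefore
$$y_{J+2d+1+j}\asymp\xi^{4j-2},\qquad\frac{\partial\log y_{J+2d+1+j}}{\partial\log\xi}=4j-2+o(1),\qquad1\le j\le d+1.\tag{11}$$

*The peak.* Before time $n=J+3d+2$, all step sizes are $O(1)$, except for $d+1$ that are $O(1/\eta)$. Thus $\lambda\sum_{j<n}\tau_j\to0$ and $W_n\sim\varepsilon$. By (11),
$$U_n\asymp\varepsilon\eta^{-2d-1}\asymp\eta^{-\delta}.$$

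*The erasure.* Apply (S) to the terms in (11). For some $\xi$ in our interval, the atom at $1$ is later erased, and the erasure equation has nonzero derivative. The resulting measure is reduced.

**Case 2: $\theta=1$.** The survivors $\lambda<\mu$ are the extreme atoms, since a mean lies strictly between the extremes. In particular, all $t_j$ lie in $[\lambda,\mu]$. We first exchange this pair for one whose oscillation can be tuned, and then produce the peak.

*Step 1: choice of scales.* Take $s\to\infty$ and $c$ from Lemma 2.3(ii). Put
$$\Lambda=R^s,\qquad m=s+d+1,\qquad w=L_se^{-c\Lambda/2}.$$
Write $X\ll Y$ if $X/Y=O(e^{-c'\Lambda})$ for some $c'>0$. Factors $C^s$ do not affect this relation. By (9), $\log(1/w)\asymp\Lambda$ and
$$w\ll U_j,L_j\ \ (T\le j\le s),\qquad w,L_j\ll U_j\ \ (s\le j<m),\qquad U_m,L_m\ll w.\tag{12}$$

For $n\in\mathcal N$, define $a$ by
$$\log(1/w)=2a\big((2d+1-\delta)D_n-S_n\big).$$
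The bracket is $\asymp R^n$, and $\mathcal N$ has bounded gaps. So we can choose $n=s+O(1)$ such that $a$ lies in a fixed compact interval whose left endpoint is as large as we wish. Arrange that
$$\gamma:=\frac{\mu-\lambda}{e^a-1}<\tfrac12\min\{\lambda,\varepsilon_0\}.$$
Put $\lambda_1=\lambda-\gamma$, $\eta=e^{-2aD_n}$, and $\lambda_2=\eta^{1+\delta}$. Note that $\log(1/\eta)\asymp\Lambda$.

The measure $w\delta_{\lambda_1}+we^a\delta_{\mu+\gamma}$ has mean $\mu$. Call its orbit under (5) the *reference orbit*, and denote its masses by $\bar L_k,\bar U_k$. Then $\log(\bar U_k/\bar L_k)=ah_k$. By (9) and Lemma 2.3(iii),
$$\bar U_n=\eta^{2d+1-\delta+o(1)},\qquad\bar U_n\ll\bar U_k\ \ (k<n),\qquad\bar U_n\ll\bar L_k\ \ (k<n-d).\tag{13}$$

Let $P(x)=\prod_{j<m}(1-x/t_j)^2$, formed with the original orbit. Add to $\nu$ the three atoms
$$\frac{w}{P(\lambda_1)}\delta_{\lambda_1}+\frac{we^\sigma}{P(\mu_1)}\delta_{\mu_1}+\varepsilon\delta_{\lambda_2}.$$
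The unknowns are $(\sigma,\mu_1)$, in a small neighborhood of $(a,\mu+\gamma)$ of fixed size, and $\log\varepsilon$, where $\varepsilon\asymp\bar U_n\ll w$. Since $\lambda_1$ and $\mu_1$ stay away from $[\lambda,\mu]$, both $\log P$ and its derivative are $O(s)$ there.

Call a quantity *negligible* if it and its first derivatives in the unknowns are $\ll1$ in absolute value. Suppose that, besides a pair, $\nu_j$ carries a small extra mass $\zeta\min\{U_j,L_j\}$. This changes the logarithms of the multipliers in (8) by $O(\zeta)$, and the change is negligible if the relative masses of the extra atoms are. These logarithms have bounded derivatives in $\log U_j,\log L_j,\lambda,\mu$. Hence errors and their derivatives grow by at most a constant factor per step. Induction over $O(s)$ steps gives the following principle.

> (P) Suppose the initial state of a pair is perturbed negligibly, and the other masses are negligible relative to $\min\{U_j,L_j\}$ for $j\le J$. Then $\log U_j$ and $\log L_j$ for $j\le J+d+1$, and $t_j$ for $j\le J+d$, are perturbed negligibly.

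*Step 2: exchanging the pair.* Use (12) and (P) with $J=s$. At time $m$, the masses at $\lambda_1$ and $\mu_1$ are $w$ and $we^\sigma$, up to negligible relative errors. All other masses are negligible relative to $w$, and they remain so for any bounded number of steps. Also, $t_m,\dots,t_{m+d-1}$ differ negligibly from $\mu$.

Put $u(t)=\log\frac{t-\lambda_1}{\mu_1-t}$. A step with reciprocal $t$ changes the logarithmic mass ratio of the new pair by $-2u(t)$. Hence, up to negligible errors,
$$u(t_{m+d})=\sigma,\qquad u(t_{m+d+1})=\sigma-2u(\mu).$$
We require these two steps to erase the upper and the lower old survivor, respectively. These conditions are a negligible perturbation of the system
$$\sigma=u(\mu),\qquad u(\mu)+u(\lambda)=0.$$
This system has the solution $(\sigma,\mu_1)=(a,\mu+\gamma)$. Its Jacobian is uniformly nonsingular, because $u(\mu)+u(\lambda)$ is independent of $\sigma$ and has negative derivative in $\mu_1$.

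The exact conditions therefore have a nondegenerate solution. It differs negligibly from $(a,\mu+\gamma)$ as a function of the remaining unknown $\log\varepsilon$. We substitute this solution.

*Step 3: erasing $\lambda_1$.* Count time from $m$, and let $U_k,L_k,W_k$ now denote the masses at $\mu_1,\lambda_1,\lambda_2$. By (13) and (P) with $J=n-d-1$, for $k\le n$ these equal $\bar U_k,\bar L_k,\varepsilon$, up to negligible relative errors. The equation $t_{n+d}=\lambda_1$ is equivalent to
$$(\mu_1-\lambda_1)U_n=(\lambda_1-\lambda_2)W_n.$$
It therefore has a simple root $\varepsilon\asymp\bar U_n$, which we choose. Condition (b) of Definition 5.1 now holds, and the survivors are $\lambda_2$ and $\mu_1$.

*Step 4: the peak.* For $n-d\le k<n$, Lemma 2.3(iii) and (13) give $U_k\gtrsim L_k\gtrsim L_n\gtrsim\varepsilon$ and $\varepsilon\ll U_k$. Hence
$$\mu_1-t_{k+d}\asymp e^{-ah_k},\qquad t_{k+d}-\lambda_1\asymp1.$$
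It follows that $U_{n+d}\asymp\varepsilon\eta$, and that $L_k\gtrsim\varepsilon\gtrsim U_k$ for $n\le k\le n+d$.

Consequently, $t_{n+d},\dots,t_{n+2d}$ stay away from both $0$ and $\mu_1$. For the $d+1$ indices $k=n+d+1,\dots,n+2d+1$, we thus have
$$L_k=0,\qquad W_k\sim\varepsilon,\qquad U_k\asymp\varepsilon\eta,\qquad t_{k+d}\asymp\eta.$$
These $d+1$ long steps give
$$U_{n+3d+2}\asymp\varepsilon\eta\cdot\eta^{-2(d+1)}=\eta^{-\delta+o(1)}.$$
Finally, $\log(U_k/W_k)=\log\eta+O(1)$ at $d+1$ consecutive indices. By Lemma 2.3(i), the new pair is dominant, so the new measure is reduced. □

**Theorem 5.3.** *Let $d\ge1$ and $0<\theta\le1$. There exist a bounded injective diagonal operator $A$ on $\ell_2$ and a point*
$$x_0\in\bigcap_{0<\sigma<d}\operatorname{ran}(A^*A)^\sigma$$
*such that the plain iteration for $Ax=0$ satisfies $\limsup_n n^{-p}\|Ax_n\|=\infty$ for every $p>0$. If $\theta<1$, then $A$ can be chosen compact.*

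**Proof.** Start with $\delta_1$ if $\theta<1$, and with $\delta_{1/2}+2\delta_1$ if $\theta=1$. Both measures are reduced; in the second case the logarithmic mass ratio is $h_k\log2$. Apply Lemma 5.2 repeatedly. At stage $k$, use $p=k$, an exponent $\beta_k\uparrow2d+1$, and a tolerance $\varepsilon_k\le2^{-k}$. This produces indices $n_k>k$ with $|\nu_{n_k}|>n_k^k$.

Where it is nonzero, $|\nu_{n_k}|$ is a continuous function of finitely many moments of $\nu_0$. We can therefore choose the tolerances successively so small that all these inequalities hold for the limit measure $\sum_jw_j\delta_{\lambda_j}$. We also require each mass and position to stay within a factor two of its value when it was introduced.

Then $\{\lambda_j\}$ is bounded and $\sum w_j\lambda_j^{-\beta}<\infty$ for every $\beta<2d+1$. If $\theta<1$, then also $\lambda_j\to0$. Take $A=\operatorname{diag}(\sqrt{\lambda_j})$ and $x_0=(\sqrt{w_j/\lambda_j})_j$. We have $\|Ax_n\|^2=|\nu_n|$, and $x_0\in\operatorname{ran}B^\sigma$ whenever $2\sigma+1<2d+1$. □

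**Corollary 5.4.** *For each $d\ge1$, the plain iteration converges for every consistent equation and every starting point if and only if $1<\theta<2$.*

**Proof.** Use Theorems 4.5(i) and 5.3. For $\theta\ge2$, take $A=I$, so that $e_{n+1}=(1-\theta)e_n$. □

## 6 Application

### 6.1 The viscosity method for the SGEPMOS

**Corollary 6.1.** *Let $N\ge1$, $d\ge1$, and $\vartheta\in(0,2)$, and replace $r_{i,n}$ by $r_{i,n'}$ in the quotient in (3). There are an SGEPMOS with compact $A_1,\dots,A_N$ and a unique solution, a starting point, and parameters satisfying (A1)–(A4) of [1] with $\theta_{i,n}=\vartheta$, for which the sequence (2) is unbounded.*

**Proof.** Put $\theta=N\vartheta/(2N+2)<1$. We first modify the construction of Theorem 5.3 to allow positive regularizing terms.

After stage $k$, give $\varphi_{k-1}$ a small value in $(0,1)$, and restore the erasure equations by the implicit function theorem. The smallest atom still survives. At the next stage, take $T>k$. The proof of Lemma 5.2 is unchanged, since the steps before $T$ enter it only through their smoothness. By continuity, sufficiently small values preserve all earlier peaks. We obtain a compact $A$ and a sequence $\{\tilde x_n\}$ generated by Algorithm 3.1 with $b=0$, $\alpha_n=0$, and $\varphi_n\in(0,1)$, such that $\|\tilde x_n\|/(n+1)$ is unbounded.

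Now take zero bifunctions, $C_0=\ell_2$, and $C_i=\{0\}$, $A_i=A$ for $i\ge1$. The resolvents are $T_0=I$ and $T_i=0$, and the only solution is $0$. Let $S_jx=\{x\}$, with any admissible weights, and let $g=0$. Choose
$$\alpha_n=\frac1{n+2},\qquad\delta_n=\mu_n=\frac{1-\alpha_n}2,\qquad\beta_{i,n}=\frac1{N+1},\qquad\varphi_{i,n}=\frac{\varphi_n}{(n'+1)^2}.$$
Conditions (A1)–(A4) of [1] hold. With $x_0=\tilde x_0$, induction gives $x_n=\tilde x_n/(n+1)$, which is unbounded. □

This does not contradict [1, Theorem 4.3], whose proof concerns the current step size. It shows that, under those parameter conditions, (3) must be evaluated before it is used in the same pass.

### 6.2 Gradient methods with retards

Let $Q$ be bounded, self-adjoint, and positive semidefinite, and let $f\in\operatorname{ran}Q$. Let $\hat x$ be the solution of $Qx=f$ nearest to $x_0$, and put $e_n=x_n-\hat x$. For $q\ge1$, consider
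$$x_{n+1}=x_n-\theta\frac{\langle Q^qe_{n'},e_{n'}\rangle}{\langle Q^{q+1}e_{n'},e_{n'}\rangle}(Qx_n-f),\tag{14}$$
stopping if a solution is reached. The choices $q=2$ and $q=3$ give the delayed steepest descent and minimal gradient steps [5]. For $d=\theta=1$, they are the two Barzilai–Borwein steps.

**Corollary 6.2.** *Fix $d\ge1$, $q\ge1$, and $\theta>0$. Method (14) converges strongly to $\hat x$ for all $H,Q,f,x_0$ as above if and only if*
$$1<\theta<2,\qquad\text{or}\qquad\theta\le1\ \text{ and }\ q\ge2d+1.$$

**Proof.** The vectors $Q^{(q-1)/2}e_n$ follow the plain iteration for $A=Q^{1/2}$ and $b=0$. In both listed cases, Theorem 4.5 gives $E(\beta,\infty)e_n\to0$ for every $\beta>0$. Moreover, $\|E[0,\beta]e_n\|\le\|E[0,\beta]e_0\|$ for small $\beta$. This follows from Lemma 4.2 in the first case, and from Lemma 4.4 with $\Psi=\lambda^{2d+1-q}\mathbf 1_{(0,\beta]}$ in the second. Hence $e_n\to0$.

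If $\theta\le1$ and $q<2d+1$, use the measure of Theorem 5.3. With $Q=\operatorname{diag}(\lambda_j)$, $f=0$, and $x_0=(\sqrt{w_j/\lambda_j^q})_j\in\ell_2$, the iterates are unbounded. If $\theta\ge2$, take $Q=I$. □

## 7 Conclusion

For consistent linear equations, any fixed delay shrinks the admissible relaxation range of the plain self-adaptive iteration to exactly $(1,2)$. On $(0,1]$, each unit of delay costs exactly one power of $A^*A$ in the source condition. The regularizing term of [1] removes this cost when it is bounded and bounded away from zero, while the conditions of [1] alone allow the delayed method to diverge. Our positive results concern affine problems only; we make no convergence claim for delayed step sizes with nonlinear bifunctions.
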